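# Exact binarization of morphological neurons beyond dilation and erosion, at optimal size

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with real weights can be binarized without loss when it commutes with thresholding on almost binary images. Aouad and Talbot determined when it does so and acts as a dilation or an erosion. We treat every neuron with this property and determine the worst-case cost of binarizing it. If the inputs are within $\varepsilon$ of binary, the neuron equals a rank filter whose structuring multiset has size $O(\varepsilon^{-3/2})$, whatever the size of the kernel. Rounding the weights one by one guarantees only $O(\varepsilon^{-2})$. We prove that the exponent $3/2$ is optimal. More precisely, for kernels of $n$ pixels and $\varepsilon\ge 2^{-n/4}$, the worst-case size is $\Theta(\varepsilon^{-1}\min(n,\varepsilon^{-1/2}))$. The filter can be computed in time polynomial in $n$ and $1/\varepsilon$.

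## 1. Introduction

Networks with binary weights replace multiplications by counting, but the usual ways of training them [4] do not certify that the binary network equals a real one. The Binary Morphological Neural Network (BiMoNN) of Aouad and Talbot [1, 2] offers such a certificate. The main theorem of [2] gives two inequalities that hold exactly when a neuron acts as a prescribed dilation or erosion on all almost binary images. Neurons that fail the test are binarized approximately. Yet many of them, starting with the median of three pixels, commute with thresholding perfectly well. Recent work trains exact rank filters directly [13], or imposes margins on threshold neurons to obtain sparse logic gates [7]. We ask instead how large an exact binary replacement of a given neuron has to be.

This is a question of threshold logic. Integer weights of size $n^{O(n)}$ always suffice for a threshold function of $n$ variables [14], and are sometimes necessary [10]. Smaller weights are available if some inputs may be misclassified [5], which we do not allow. Suppose that real weights of total $M$ separate the true inputs from the false ones by a gap of $1$. Scaling and rounding gives integer weights of total $O(nM)$. At most $M$ variables matter, so this is $O(M^2)$; see Van den Nest [15, §6]. We know of no better general bound in terms of $M$. In the other direction, the least real total is the standard linear programming lower bound for the least integer total [8], and the program very often has integral solutions for small $n$ [12]. We show that the worst case is $\Theta(M^{3/2})$.

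Our contributions are the following:

- In §2, we extend the equivalence theorem of [2] to all operators, and state matching upper and lower bounds on the size of their binarization.
- In §3, we give an exact activation test and a binarization algorithm that achieves the upper bound. We then apply them to whole networks.
- In §4, we construct neurons that attain the bound, and deduce the order of the integrality gap for threshold weights.

The extended activation inequalities are elementary. The substance of the paper lies in the two size bounds. Complete proofs are in Appendix A.

## 2. General Morphological Equivalence

### 2.1 BiSE neurons and rank filters

Let $\Omega$ be a kernel support with $n$ elements, which may include a channel index. We work on $\mathbb Z^d$ to avoid border effects. The Binary Structuring Element (BiSE) neuron of [2] is

$$\chi(\mathbf I)=\xi\big(p\,(\mathbf I\circledast w-b)\big),$$

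with weights $w\in\mathbb R^\Omega$, bias $b$ and scale $p\neq0$. The activation $\xi:\mathbb R\to[0,1]$ is strictly increasing and satisfies $\xi(-t)=1-\xi(t)$. Changing the sign of $p$ replaces $\chi$ by $1-\chi$, so we take $p>0$.

An image is *almost binary at level* $\varepsilon\in(0,\frac12)$ if its values lie in $[0,\varepsilon]\cup[1-\varepsilon,1]$. The parameter $\delta$ of [2] is $\frac12-\varepsilon$. A translation-invariant binary operator with window $\Omega$ is described by a function $f:\{0,1\}^\Omega\to\{0,1\}$, applied around each pixel. We write $[\cdot]$ for the truth value of a condition.

**Definition 2.1 (Activation).** The neuron $(w,b)$ is *activated for $f$ at level $\varepsilon$* if

$$[w\cdot a>b]=f\big([a>\tfrac12]\big)\qquad\text{for all }a\in\big([0,\varepsilon]\cup[1-\varepsilon,1]\big)^\Omega ,$$

where $[a>\frac12]$ is taken coordinatewise.

Thus thresholding the output of $\chi$ gives the same image as applying $f$ to the thresholded input. In [2], $f$ is restricted to $\bigvee_{k\in S}x_k$ (dilation) or $\bigwedge_{k\in S}x_k$ (erosion).

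**Definition 2.2 (Rank filter).** A *rank filter* is an operator $f(x)=[u\cdot x\ge t]$ with $u\in\mathbb Z^\Omega$ and $t\in\mathbb Z$. Its *multiplicities* are the $|u_k|$, and its *size* is $\|u\|_1$.

Such a filter reads pixel $k$ exactly $|u_k|$ times, complemented if $u_k<0$, and compares the number of ones with a fixed rank. It is a weighted order statistic filter [16] with complemented inputs allowed, and its size is the number of bits it counts.

### 2.2 Morphological Equivalence

Let $P=\sum_k\max(w_k,0)$ and $N=\sum_k\min(w_k,0)$. Define

$$L_f=(1-\varepsilon)\max_{f(x)=0}w\cdot x+\varepsilon P,\qquad U_f=(1-\varepsilon)\min_{f(x)=1}w\cdot x+\varepsilon N,$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Theorem 2.3 (Rank Filter Equivalence).** *Let $0<\varepsilon<\frac12$ and $M=(1-\varepsilon)/\varepsilon$.*

1. *The neuron $(w,b)$ is activated for $f$ at level $\varepsilon$ if and only if $L_f\le b<U_f$.*
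2. *In that case $f$ is a rank filter of size at most*
$$M\cdot\min\big(n+2,\;118\sqrt M\big).$$
3. *There is an absolute constant $c>0$ with the following property. If $M\le2^{n/4}$, there are a neuron with nonnegative weights and an operator $f$ with $L_f<b<U_f$, such that every rank filter equal to $f$ has a multiplicity of at least*
$$c\,M\cdot\min\big(n,\sqrt M\big).$$

Part 1 contains the equivalence of [2]. For a dilation by $S$, activation forces $w_k>0$ on $S$, and then

$$L_f=\sum_{k\notin S}\max(w_k,0)+\varepsilon\sum_{k\in S}w_k,\qquad U_f=(1-\varepsilon)\min_{k\in S}w_k+N .$$

These are $L_\oplus$ and $U_\oplus$ of [2]. Passing to $1-f(\mathbf 1-x)$ gives the bounds for erosion. Beyond these two cases, the neuron $w=(1,1,1)$, $b=\frac32$ is activated for the median whenever $\varepsilon<\frac14$.

Parts 2 and 3 also fix the precision of exact quantization. Integer weights of $\frac32\log_2(1/\varepsilon)+O(1)$ bits always suffice, and for large kernels this many bits can be necessary.

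## 3. Binarization

Running times count arithmetic operations, comparisons and integer parts of real numbers.

### 3.1 Checking activation

Activation can be tested without knowing $f$ and without enumerating the $2^n$ binary patterns.

**Proposition 3.1 (Activation Check).** *Given $w$ and $\varepsilon$, the biases for which the neuron is activated for no operator form a union of at most $1/\varepsilon$ intervals. This union can be computed in $O(n/\varepsilon)$ operations.*

The method is the interval merging familiar from approximation schemes for subset sum [11]. Here it is exact.

### 3.2 Exact BiSE Binarization

We call $(w,\theta)$ a *unit-gap realization* of $f$ if $w\cdot x\le\theta-\frac12$ whenever $f(x)=0$, and $w\cdot x\ge\theta+\frac12$ whenever $f(x)=1$. After rescaling, an activated neuron gives such a realization with $\|w\|_1\le M$ (Lemma A.1).

**Proposition 3.2 (Exact Rounding).** *Let $(w,\theta)$ be a unit-gap realization of $f$ with $\|w\|_1\le M$. Let $B\ge1$, and let $\lambda$ be the number of weights with $|w_k|>B$. Then $f$ is a rank filter of size at most $(1737B+2\lambda)M$. The filter can be computed in $O(n+BM^2)$ operations.*

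Since $\lambda\le M/B$, taking $B$ of order $\sqrt M$ gives size $O(M^{3/2})$ in $O(n+\varepsilon^{-5/2})$ operations.

Plain rounding uses a scale of order $n$, because $n$ rounding errors may accumulate. We work at a scale of order $B+\lambda$, in three steps.

1. If many small weights can contribute near the threshold, the gap forces all but $O(B)$ of them to lie close to multiples of one real number $g$ (Lemma A.2).
2. We move these weights onto the multiples of $g$, keeping their sum. The total displacement may be large, but $f$ does not change (Lemma A.3).
3. We choose a scale that makes $g$ an integer and round the other weights. Near the threshold, only $O(B+\lambda)$ rounding errors accumulate.

Step 1 is a real-valued relative of the structure theorems for dense subset sum [3, 9]. Step 2 uses the zero-sum exchange argument behind proximity bounds in integer programming [6]. We prove both steps from scratch.

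### 3.3 BiMoNN binarization

As in [2], the result propagates through a network.

**Corollary 3.3.** *Suppose that $L_f<b<U_f$ at level $\varepsilon$. On almost binary inputs at that level, the output of $\chi$ is almost binary at level*

$$\varepsilon_{\rm out}=\max\big(\xi(p(L_f-b)),\;1-\xi(p(U_f-b))\big)<\tfrac12 .$$

*Consider a feedforward network in which each neuron $\nu$ satisfies these strict inequalities at a level $\varepsilon_\nu$ at which its inputs are almost binary. Replacing each neuron by a rank filter of size at most $118\,\varepsilon_\nu^{-3/2}$, and thresholding the network's input, reproduces every thresholded output exactly.*

For a constant $f$ we read $\xi(-\infty)=0$ and $\xi(+\infty)=1$. If the inputs of a neuron are exactly binary, any positive level at which it satisfies the inequalities may be used.

## 4. Optimality

### 4.1 A neuron that is hard to binarize

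Take three classes of $3m$ pixels each, with weights $1$, $10m$ and $10m+1+5/m$. The third weight exceeds the sum of the first two by $5/m$. We add nine pixels that select one of six thresholds, chosen so that every realization has to reproduce this small excess. An integer realization can do so only at a scale of order at least $m$.

**Proposition 4.1.** *There is an absolute constant $C_0\ge1$ such that, for every integer $m\ge8$, some affine form $\Lambda$ with positive weights on $9m+9$ binary variables satisfies the following:*

- *$\frac12\le|\Lambda|\le C_0m^2-\frac12$ on all inputs;*
- *every rank filter equal to $[\Lambda>0]$ has size at least $m^3/4$.*

### 4.2 Discussion

For a nonconstant threshold function $f$, let $M(f)$ be the least value of $\|w\|_1$ over unit-gap realizations, and let $s(f)$ be the least size of a rank filter equal to $f$. For weighted voting games, these are the fractional and integer minimum sums studied in [8, 12].

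**Corollary 4.2.** *We have $M(f)\le s(f)\le118\,M(f)^{3/2}$, and the exponent $3/2$ is optimal. The largest value of $s(f)/M(f)$ over threshold functions of $n$ variables is $\Theta(n)$.*

We have not optimized the constants. The algorithm is optimal in the worst case, but need not return the smallest filter for a given neuron. For $M>2^{n/4}$ we prove only the upper bound.

## 5. Conclusion

Every neuron that commutes with thresholding on almost binary images can be recognized and binarized exactly. The worst-case size of the resulting filter, over all kernels, is $\Theta(\varepsilon^{-3/2})$. Whether training can be steered to activate most neurons at a large level $\varepsilon$ is an experimental question that we leave open.

## References

[1] T. Aouad and H. Talbot. Binary morphological neural network. *ICIP*, 2022.

[2] T. Aouad and H. Talbot. A foundation for exact binarized morphological neural networks. arXiv:2401.03830, 2024.

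[3] K. Bringmann and P. Wellnitz. On near-linear-time algorithms for dense subset sum. *SODA*, 2021.

[4] M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

[5] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.

[6] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 16(1), 2020.

[7] V. Elser and M. K. Lal. Learning with Boolean threshold functions. arXiv:2602.17493, 2026.

[8] J. Freixas and S. Kurz. On minimum integer representations of weighted games. arXiv:1103.0868, 2011.

[9] Z. Galil and O. Margalit. An almost linear-time algorithm for the dense subset-sum problem. *SIAM J. Comput.*, 20(6), 1991.

[10] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7(3), 1994.

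[11] H. Kellerer, R. Mansini, U. Pferschy and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *J. Comput. Syst. Sci.*, 66(2), 2003.

[12] S. Kurz. On minimum sum representations for weighted voting games. arXiv:1103.1445, 2011.

[13] D. Marcondes, W. A. L. Alves and R. F. Hashimoto. Neural disjunctive normal forms for learning exact rank filters. arXiv:2610.32203, 2026.

[14] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[15] M. Van den Nest. Quantum matchgate computations and linear threshold gates. arXiv:1005.1143, 2010.

[16] O. Yli-Harja, J. Astola and Y. Neuvo. Analysis of the properties of median and weighted median filters using threshold logic and stack filter representation. *IEEE Trans. Signal Processing*, 39(2), 1991.

## Appendix A. Proofs

For a set $Z$ of indices, we write $w(Z)=\sum_{i\in Z}w_i$.

### A.1 Proof of Theorem 2.3(1) and Proposition 3.1

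The almost binary vectors that threshold to $x$ are the vectors $(1-\varepsilon)x+\varepsilon t$ with $t\in[0,1]^\Omega$. On them, $w\cdot a$ takes exactly the values in

$$(1-\varepsilon)\,w\cdot x+[\varepsilon N,\varepsilon P].\tag{1}$$

Activation for $f$ means that the right endpoint is at most $b$ when $f(x)=0$, and that the left endpoint exceeds $b$ when $f(x)=1$. This is $L_f\le b<U_f$.

The case $w=0$ of Proposition 3.1 is trivial, so let $w\neq0$. By (1), the biases that fail for every $f$ form the set $F_n$, where

$$F_0=[\varepsilon N,\varepsilon P),\qquad F_i=F_{i-1}\cup\big(F_{i-1}+(1-\varepsilon)w_i\big).$$

Each $F_i$ lies in $[N,P]$, and its components have length at least $\varepsilon(P-N)$. It therefore has at most $1/\varepsilon$ components. Each update merges two sorted lists of that length. ∎

**Lemma A.1.** *Let $M=(1-\varepsilon)/\varepsilon$, and relate $b$ and $\theta$ by $b=(1-\varepsilon)\theta+\varepsilon(P+N)/2$.*

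*(i) If $(w,b)$ is activated for $f$ at level $\varepsilon$ and $\|w\|_1=M$, then $(w,\theta)$ is a unit-gap realization of $f$.*

*(ii) If $(w,\theta)$ is a unit-gap realization of $f$ and $\|w\|_1<M$, then $L_f<b<U_f$.*

*Proof.* Subtract $b$ from (1) and divide by $1-\varepsilon$. The result is the interval with center $w\cdot x-\theta$ and radius $\|w\|_1/(2M)$. Both claims follow. ∎

Multiplying $(w,b)$ by a positive number preserves activation, so the normalization in (i) is available whenever $w\ne0$.

### A.2 Proof of Proposition 3.2

For a finite set $X\subset\mathbb R$, let

$$G(X)=\{y\in\mathbb R:\operatorname{dist}(y,X)\ge\tfrac12\}.$$

This set is closed, and its components are at mutual distance at least $1$.

**Lemma A.2 (Common period).** *Let $(w_i)_{i\in A}$ be numbers in $[1,B]$ with sum $\Sigma$. Let $D\le\Sigma/2$ be at distance at least $\frac12$ from all their subset sums, and put*

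$$A_1=\{i\in A:288B\,w_i\le D\}.$$

*There are a set $T\subset A_1$ with $|T|\le288B$ and integers $1\le k_i\le2w_i$, for $i\in S=A_1\setminus T$, such that*

$$|k_jw_i-k_iw_j|\le\tfrac1{12}\qquad(i,j\in S).\tag{2}$$

*Proof.* Assume that $A_1\neq\emptyset$. Let $J=[-B,5B]$ and $V(X)=G(X)+(-\frac14,\frac14)$. We write $|\cdot|$ for the Lebesgue measure of a subset of $\mathbb R$.

**Greedy selection.** Start with $X=\{0\}$ and $T=\emptyset$. Suppose that there are $i\in A_1\setminus T$ and a sign $\sigma_i$ such that replacing $X$ by $X\cup(X+\sigma_iw_i)$ decreases $|V(X)\cap J|$ by at least $\frac1{48}$. Then make this replacement and add $i$ to $T$. Since $|J|=6B$, the process stops with $|T|\le288B$.

Let $V=V(X)$ for the final $X$. For every real $a$,

$$V\big(X\cup(X+a)\big)\subset V\cap(V+a).$$

Hence $|(V\cap J)\setminus(V\pm w_i)|<\frac1{48}$ for every $i\in S$ and both signs. It follows that

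$$E_i=\{v:\ v\in J,\ v+w_i\in J,\ \mathbf 1_V(v)\ne\mathbf 1_V(v+w_i)\}$$

has measure less than $\frac1{24}$.

**A gap remains in the window.** Let $T^+$ and $T^-$ be the indices selected with each sign. By the definition of $A_1$, we have $w(T)\le D$. Thus

$$w(T^-)\le D\le\Sigma-w(T^+).$$

Add the elements of $A\setminus T$ to $T^-$ one at a time. The sum goes from $w(T^-)$ to $\Sigma-w(T^+)$ in steps of at most $B$, and never equals $D$. At some stage it takes a value $s$ with $0<D-s<B$.

Every element of $s+X$ is a subset sum, obtained by adding elements of $T^+$ and removing elements of $T^-$. Therefore $D-s\in G(X)\subset V$. On the other hand, $0\notin V$ because $0\in X$.

Call the finite left endpoints of the components of $V$ *rising points*. There are finitely many. The components of $V$ have length at least $\frac12$ and mutual distance at least $\frac12$. So rising points are at least $1$ apart, and each rising point $r$ satisfies

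$$(r-\tfrac12,r)\cap V=\emptyset,\qquad(r,r+\tfrac12)\subset V.$$

If $v<v'$, $v\notin V$ and $v'\in V$, then $[v,v')$ contains a rising point. In particular, there is a rising point $r_0\in[0,B]$. List the following ones as $r_1<r_2<\cdots$, and let $h^*$ be the last index with $r_{h^*}\le r_0+B+1$.

**Each remaining weight shifts the rising points.** Fix $i\in S$. For $0\le h\le h^*$, the interval $(r_h-\frac12,r_h+\frac12)$ and its translate by $w_i$ lie in $J$. Let

$$\mu_h=\big|E_i\cap(r_h-\tfrac12,r_h+\tfrac12)\big| .$$

These intervals are disjoint, so $\sum_h\mu_h<\frac1{24}$.

If $\mu_h<t<\frac12$, both $(r_h-t,r_h)$ and $(r_h,r_h+t)$ contain a point outside $E_i$. After translation by $w_i$, the first point lies outside $V$ and the second lies inside. Letting $t$ decrease to $\mu_h$, we obtain a rising point $r_{\phi(h)}$ with

$$|r_{\phi(h)}-r_h-w_i|\le\mu_h .$$

The map $\phi$ is strictly increasing, since rising points are at least $1$ apart.

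It also skips no index. Suppose that a rising point $r$ lay strictly between $r_{\phi(h)}$ and $r_{\phi(h+1)}$, with $h<h^*$. Then

$$r_h+\tfrac{23}{24}\le r-w_i\le r_{h+1}-\tfrac{23}{24}.$$

The same argument, translating by $-w_i$, would give a rising point within $\frac1{24}$ of $r-w_i$. That point would lie strictly between $r_h$ and $r_{h+1}$, which is impossible.

Thus $\phi(h)=h+k_i$, where $k_i=\phi(0)$, and

$$\sum_{h=0}^{h^*}|r_{h+k_i}-r_h-w_i|<\tfrac1{24}.\tag{3}$$

Since $w_i\ge1$, we have $k_i\ge1$. Moreover $k_i\le r_{k_i}-r_0\le w_i+\frac1{24}$, which gives $k_i\le2w_i$ and $k_i\le h^*$.

**Comparing two weights.** For $i,j\in S$, we have the identity

$$\sum_{h=0}^{k_j-1}(r_{h+k_i}-r_h)=\sum_{h=0}^{k_i-1}(r_{h+k_j}-r_h).$$

Indeed, both sides equal $\sum_{h<k_i+k_j}r_h-\sum_{h<k_i}r_h-\sum_{h<k_j}r_h$. By (3), the left side is within $\frac1{24}$ of $k_jw_i$, and the right side is within $\frac1{24}$ of $k_iw_j$. This proves (2). ∎

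**Lemma A.3 (Exchange).** *Let $S\neq\emptyset$, and let positive reals $w_i$ and positive integers $k_i$, for $i\in S$, satisfy (2). Put $g=w(S)/k(S)$. Every $x\in\{0,1\}^S$ can be transformed into some $x'\in\{0,1\}^S$ with*

$$|w\cdot x'-g\,k\cdot x|\le\tfrac14,$$

*through a sequence of binary vectors along which each step changes the weighted sum by at most $\frac14$.*

*Proof.* Let $K=k_j$ be the largest of the $k_i$. By (2), $|w_i-k_iw_j/K|\le1/(12K)$ for all $i$. Hence every real vector $z$ satisfies

$$k\cdot z=0\ \text{ and }\ \|z\|_1\le2K+1\quad\Longrightarrow\quad|w\cdot z|\le\tfrac14.\tag{4}$$

Let $\gamma=k\cdot x$. The polytope

$$\{q\in[0,1]^S:\ k\cdot q=\gamma,\ w\cdot q=g\gamma\}$$

contains the constant vector with entries $\gamma/k(S)$. Take a vertex $q$. It has at most two fractional coordinates. Rounding them to the nearest integer gives a binary vector $\bar q$ with $\|\bar q-q\|_1\le1$, so that $|k\cdot(\bar q-x)|\le K$.

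Suppose that $x$ and $\bar q$ differ in at least $2K+1$ coordinates. The nonzero terms $k_i(\bar q_i-x_i)$ lie in $[-K,K]$, and so does their sum. Order them by taking a positive term when the current sum is at most $0$, and a negative term otherwise. When the required sign is no longer available, take the remaining terms in any order; the partial sums then move monotonically to the total. All partial sums stay in $[-K,K]$.

Two of the first $2K+2$ partial sums, counting the empty one, must be equal. So a nonempty block of at most $2K+1$ terms sums to zero. Flip the corresponding coordinates of $x$. This preserves $k\cdot x$ and brings $x$ closer to $\bar q$. By (4), it changes $w\cdot x$ by at most $\frac14$.

Repeat until the current vector $x'$ satisfies $\|x'-\bar q\|_1\le2K$. Applying (4) to $x'-q$ gives $|w\cdot x'-g\gamma|\le\frac14$. ∎

*Proof of Proposition 3.2.*

**Normalization.** Complementing variables, we may assume that $w\ge0$. A variable with $w_i<1$ cannot move $w\cdot x$ across the gap, so $f$ does not depend on it. We fix such variables to $0$ and discard them. At most $M$ variables remain, each of weight at least $1$.

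Let $H=\{i:w_i>B\}$, so that $|H|=\lambda$. Let $A$ be the set of the other indices, and put $\Sigma=w(A)$. Let $G_A$ be the set of points at distance at least $\frac12$ from all subset sums of $(w_i)_{i\in A}$. It is closed, contains $-\frac12$, and is symmetric about $\Sigma/2$. Put

$$D=\max\big(G_A\cap(-\infty,\Sigma/2]\big).$$

Every $y\in G_A$ then satisfies

$$y\le D\quad\text{or}\quad\Sigma-y\le D.\tag{5}$$

Take $A_1$, $T$, $S$ and $k_i$ from Lemma A.2, and let $R=A\setminus A_1$. The sets $S,T,R,H$ partition the variables.

**Moving to multiples of $g$.** Let $g=w(S)/k(S)$, or $g=1$ if $S$ is empty. Then $g\ge\frac12$. Set $w_i'=gk_i$ on $S$ and $w_i'=w_i$ elsewhere. Note that $w'(A)=\Sigma$. Define

$$\Delta(x)=w'\cdot x-\theta .$$

Given $x$, apply Lemma A.3 to its coordinates in $S$, keeping the others fixed. No step can cross the gap, so the resulting $x'$ satisfies $f(x')=f(x)$. Also $|w\cdot x'-w'\cdot x|\le\frac14$. Therefore

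$$|\Delta(x)|\ge\tfrac14\qquad\text{and}\qquad f(x)=[\Delta(x)>0].\tag{6}$$

**Rounding.** Let $Q$ be the least real number with $Q\ge1734B+2\lambda$ and $Qg\in\mathbb Z$. Since $g\ge\frac12$, we have $Q\le1736B+2\lambda$. Define integers $u_i$ as follows.

- On $S$, set $u_i=Qw_i'$.
- On $T\cup H$, round $Qw_i$ to the nearest integer.
- On $R$, round each $Qw_i$ up or down so that $|u(R)-Qw(R)|\le1$.

Fix $x$. The total rounding error on $T\cup H$ is at most $144B+\lambda/2$.

To bound the error on $R$, let $y=\theta-\sum_{i\in H}w_ix_i$. The unit gap implies that $y\in G_A$. Moreover,

$$\sum_{i\in A}w_i'x_i=y+\Delta(x),\qquad\sum_{i\in A}w_i'(1-x_i)=\Sigma-y-\Delta(x).$$

By (5), one of the two sets $\{i\in R:x_i=1\}$ and $\{i\in R:x_i=0\}$ has total weight at most $D+|\Delta(x)|$. Every weight in $R$ is at least $\max(1,D/(288B))$, so that set has at most $288B+|\Delta(x)|$ elements. Each rounding error on $R$ is at most $1$ in absolute value, and so is their sum. In both cases,

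$$\Big|\sum_{i\in R}(u_i-Qw_i)x_i\Big|\le288B+|\Delta(x)|+1 .$$

Altogether,

$$|u\cdot x-Qw'\cdot x|\le432B+\tfrac\lambda2+1+|\Delta(x)|<Q\,|\Delta(x)|.$$

The last inequality follows from (6) and $(Q-1)/4\ge432B+\lambda/2+\frac54$. Hence $u\cdot x-Q\theta$ has the sign of $\Delta(x)$, and

$$f(x)=\big[u\cdot x\ge\lfloor Q\theta\rfloor+1\big].$$

The size of this filter is at most $QM+M\le(1737B+2\lambda)M$.

**Running time.** Each set $G(X)$ that occurs is described by $O(M)$ endpoints, because $X$ has diameter at most $M$. Incorporating one more weight is a merge of cost $O(M)$. Computing $D$ therefore takes $O(M^2)$ operations. The greedy selection has $O(B)$ rounds, each testing at most $2M$ candidates, and so takes $O(BM^2)$ operations. The $k_i$ are read from the final list of rising points. Lemma A.3 is used only in the analysis. ∎

### A.3 Proof of Theorem 2.3(2) and Corollary 3.3

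A constant operator has size $0$. Otherwise, Lemma A.1 gives a unit-gap realization with $\|w\|_1\le M$. Normalize it as above, leaving $n'\le\min(n,M)$ variables.

Rounding $(n'+1)w$ to the nearest integers changes each weighted sum by at most $n'/2$. This is less than the scaled half-gap $(n'+1)/2$. We obtain a rank filter of size at most $(n'+2)M$.

If $M<900$, then $n'+2\le M+2\le32\sqrt M$, and we are done. If $M\ge900$, apply Proposition 3.2 with $B=\sqrt M/30$. Then $\lambda\le30\sqrt M$, so the size is at most

$$\Big(\tfrac{1737}{30}+60\Big)M^{3/2}\le118\,M^{3/2}.$$

This proves part 2.

By (1), we have $w\cdot a\le L_f$ when the binary output is $0$, and $w\cdot a\ge U_f$ when it is $1$. This gives $\varepsilon_{\rm out}$. The statement on networks follows from part 2, by induction along a topological order of the neurons. ∎

### A.4 Proof of Proposition 4.1

**Six thresholds.** Let $\mathcal A,\mathcal B,\mathcal C$ be disjoint sets of $3m$ variables each. If $x$ has $i$, $j$ and $l$ ones in these sets, put

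$$v(x)=i+10m(j+l)+(1+5/m)\,l .$$

We refer to $j+l$ as the *layer* of $x$. The values in layer $r$ lie in $[10mr,\,10mr+6m+15]$, so distinct layers are at least $1$ apart.

Layer $0$ takes the values $0,1,\dots,3m$. In layer $m$, the minimum $10m^2$ is attained when $(i,j,l)=(0,m,0)$. The maximum $10m^2+4m+5$ is attained when $(i,j,l)=(3m,0,m)$. Every other value in that layer is at least $1$ away from both extremes.

Let $\ell=2m+2$. The six numbers

$$\theta_1=\theta_2=\tfrac12,\qquad\theta_3=10m^2+4m+\tfrac92,\qquad\theta_4=\theta_5=\ell+\tfrac12,\qquad\theta_6=10m^2+\tfrac12$$

are therefore at distance at least $\frac12$ from every value of $v$. They satisfy

$$\theta_1+\theta_2+\theta_3=\theta_4+\theta_5+\theta_6=:\Theta .$$

**Nine selectors.** Let $z\in\{0,1\}^{3\times3}$ be nine further variables. Let $\pi_1,\pi_2,\pi_3$ be the even $3\times3$ permutation matrices, and $\pi_4,\pi_5,\pi_6$ the odd ones. Each cell belongs to exactly one even and one odd matrix. Each even matrix shares exactly one cell with each odd matrix.

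Give the cell shared by $\pi_e$ and $\pi_o$ the coefficient $(\theta_e+\theta_o)/3-\Theta/9$. The resulting linear form $\rho$ satisfies $\rho(\pi_t)=\theta_t$ for $t=1,\dots,6$. Define also

$$h(z)=\sum_{i=1}^34^{i-1}\Big(\sum_jz_{ij}-1\Big)+\sum_{j=1}^34^{j+2}\Big(\sum_iz_{ij}-1\Big).$$

By uniqueness of base-$4$ expansions, the integer $h(z)$ vanishes exactly on the six permutation matrices.

Put $K=1+\max_{x,z}|v(x)-\rho(z)|=O(m^2)$ and

$$\Lambda(x,z)=v(x)-\rho(z)+K\,h(z).$$

If $h(z)\ne0$, then $|\Lambda|\ge1$. If $z=\pi_t$, then $\Lambda=v(x)-\theta_t$. Hence $\frac12\le|\Lambda|\le C_0m^2-\frac12$ for a suitable absolute $C_0$. All weights are positive, since $K$ exceeds the absolute value of every coefficient of $\rho$.

**Constraints on an integer realization.** Suppose that $[\Lambda>0]=[u\cdot x+u'\cdot z>\tau]$ with integer weights. Put $\tau_t=\tau-u'\cdot\pi_t$. Then

$$u\cdot x>\tau_t\iff v(x)>\theta_t\qquad(t=1,\dots,6).\tag{7}$$

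The even matrices and the odd matrices both sum to the all-ones matrix, so

$$\tau_1+\tau_2+\tau_3=\tau_4+\tau_5+\tau_6.\tag{8}$$

By (7) with $t=1$, every weight on $\mathcal A$ is positive. Let $\alpha$ be the $(\ell+1)$-th smallest of these weights. We claim that $\alpha\ge m/8$. Suppose instead that $\alpha<m/8$.

**Most weights in each class are equal.** Consider integers $s_1\le\dots\le s_{3m}$ and an integer $r$ with $\alpha\le\min(r,3m-r)$. The largest and smallest sums of $r$ of these integers differ by at least $\alpha(s_{3m+1-\alpha}-s_\alpha)$. If that difference is less than $\alpha$, then

$$s_\alpha=\dots=s_{3m+1-\alpha}.$$

We apply this to each class, using (7).

- On $\mathcal A$, any $\ell$ weights sum to at most $\tau_4$, and the $\ell+1$ smallest sum to more than $\tau_4$. So all sums of $\ell$ weights lie in $(\tau_4-\alpha,\tau_4]$.
- For each $m$-subset $Z\subset\mathcal B$, adding an $\mathcal A$-variable of weight $\alpha$ gives $u(Z)\le\tau_6<u(Z)+\alpha$.
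- For each $m$-subset $Z\subset\mathcal C$, removing that variable from $Z\cup\mathcal A$ gives $u(Z)+u(\mathcal A)-\alpha\le\tau_3<u(Z)+u(\mathcal A)$.

Since $\alpha<m/8\le m-2$, the observation applies in all three cases. Each class thus contains at least $3m-2\alpha+2\ge\ell+1$ equal weights, which we call *typical*. On $\mathcal A$ the typical value is $\alpha$, because $\alpha\le\ell+1\le3m+1-\alpha$. Denote the typical values on $\mathcal B$ and $\mathcal C$ by $\beta$ and $\gamma$.

**The contradiction.** In each row below, the given set is false for the corresponding threshold, and it becomes true when one typical variable of $\mathcal A$ is added. By (7), the threshold lies in $[y,y+\alpha)$, where $y$ is the weight of the set.

| Threshold | Set | Weight $y$ |
|---|---|---|
| $\tau_1,\tau_2$ | empty | $0$ |
| $\tau_3$ | $m$ typical variables of $\mathcal C$, and all of $\mathcal A$ but one typical variable | $m\gamma+u(\mathcal A)-\alpha$ |
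| $\tau_4$ | $\ell$ typical variables of $\mathcal A$ | $(2m+2)\alpha$ |
| $\tau_5$ | all of $\mathcal A$ but $m-2$ typical variables | $u(\mathcal A)-(m-2)\alpha$ |
| $\tau_6$ | $m$ typical variables of $\mathcal B$ | $m\beta$ |

Substituting in (8), the term $u(\mathcal A)$ cancels, and we get

$$|m(\gamma-\beta-\alpha)-5\alpha|<3\alpha .$$

Hence $0<m(\gamma-\beta-\alpha)<8\alpha<m$. This is impossible, since $\gamma-\beta-\alpha$ is an integer. The claim follows.

**The size.** The $\ell$ largest weights on $\mathcal A$ include $m-2$ weights that are at least $\alpha$. So $\tau_4\ge(m-2)\alpha$. By (7), each single weight on $\mathcal B$ exceeds $\tau_4$. The size is therefore at least

$$3m(m-2)\cdot\frac m8\ge\frac{m^3}4 .\qquad\blacksquare$$

### A.5 Proof of Theorem 2.3(3) and Corollary 4.2

**Doubling.** Let $\Lambda$ be an affine form with $\frac12\le|\Lambda|\le\kappa-\frac12$ on all inputs, and let $f=[\Lambda>0]$. With two new variables $y$ and $y'$, define

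$$\Lambda'=\Lambda+\kappa(y+y'-1).$$

Then $\frac12\le|\Lambda'|\le2\kappa-\frac12$, and $f'=[\Lambda'>0]$ is the majority of $f$, $y$ and $y'$.

Consider an integer realization of $f'$, with weights $u$ on the old variables and $a,a'$ on the new ones. Setting $(y,y')=(1,0)$ shows that $u$ realizes $f$. The output is always $0$ at $(0,0)$ and always $1$ at $(1,1)$, so

$$a+a'>\max_xu\cdot x-\min_xu\cdot x=\|u\|_1 .$$

Thus the least size at least doubles. Moreover, one of $a,a'$ exceeds half the least size of $f$.

Apply this step $j\ge1$ times to the form of Proposition 4.1. We obtain a unit-gap realization on $9m+9+2j$ variables, with positive weights of total less than $2^{j+1}C_0m^2$. Every rank filter for the resulting operator has a multiplicity of at least $2^jm^3/16$.

**Choice of parameters.** Given $n$ and $M\le2^{n/4}$, put

$$m=\Big\lfloor\min\Big(\frac n{36},\sqrt{\frac M{4C_0}}\Big)\Big\rfloor .$$

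If $m<8$, then $M$ is bounded by an absolute constant. The operator that copies one pixel then proves part 3, for $c$ small enough.

Otherwise, let $j$ be the largest integer with $2^{j+1}C_0m^2\le M$. Then $1\le j\le n/4$, and $9m+9+2j\le n$. Give weight $0$ to the unused pixels; setting them to $0$ shows that they cannot help a rank filter. By Lemma A.1(ii), a suitable bias satisfies $L_f<b<U_f$. The maximality of $j$ gives

$$\frac{2^jm^3}{16}>\frac{mM}{64C_0}\ge c\,M\min\big(n,\sqrt M\big).$$

This proves part 3.

**Corollary 4.2.** A rank filter $(u,t)$ gives the unit-gap realization $(u,t-\frac12)$, so $M(f)\le s(f)$. The argument of A.3 applies to any unit-gap realization, and yields

$$s(f)\le M(f)\min\big(n+2,\,118\sqrt{M(f)}\big).$$

The functions of Proposition 4.1 have $9m+9$ variables, $M(f)\le2C_0m^2$ and $s(f)\ge m^3/4$. They show that the exponent $3/2$ cannot be lowered and that $s(f)/M(f)$ can be $\Omega(n)$. ∎
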